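# Minimax limits for multivariate estimators of the mean density of random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** With an optimal common bandwidth, the multivariate "Minkowski content"-based estimator recovers the mean density of a random closed set of dimension $n$ and codimension $k=d-n$, at $m$ fixed points and from $N$ copies, with mean square error of order $N^{-2/(k+2)}$. We determine how far any estimator can improve on this order when the error is averaged over the points. We consider Boolean models with intensity in a $C^1$ ball, whose grains are bounded, Ahlfors regular and satisfy an averaged Fourier decay condition; spheres and isotropically oriented segments are examples. The order is optimal for bounded $m$, but the minimax error per point can be smaller when $m$ grows. We find its exact order, for all $N$ and $m$, both for the best set of $m$ points in the unit cube and for regular grids. For planar fibres the best order is $N^{-2/3}\min\{m,\sqrt N\}^{-1/6}$. We also characterize the configurations for which no improvement is possible. For isotropically oriented $C^3$ grains, and an error integrated against a measure $\nu\ll\mathcal H^k$, this happens exactly when $\nu$ charges a $k$-rectifiable set.

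**MSC 2020 subject classifications:** Primary 62C20, 60D05; secondary 62G05, 28A75.

**Keywords and phrases:** Minkowski content, mean density, Boolean models, minimax lower bounds, rectifiability.

## 1. Introduction

Let $\Theta_n$ be a random closed set in $\mathbb R^d$ of integer dimension $0<n<d$, and put $k:=d-n$. Its mean density is the Lebesgue density of the measure $\mathbb E[\mathcal H^n(\Theta_n\cap\cdot)]$. Given $N$ independent copies of $\Theta_n$, it can be estimated at $x$ by counting the copies that hit a small ball around $x$. This is the "Minkowski content"-based estimator [14, 4, 6].

Camerlenghi, Macci and Villa [5] study this estimator at $m$ fixed points simultaneously. Under a non-overlap condition on the grains, they show that its components are asymptotically independent. They choose a common bandwidth by minimizing the sum of the $m$ asymptotic mean square errors [5, Eqs. (30)–(31)]. For an intensity of class $C^1$ and a nonzero first order bias, this bandwidth has order

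$$r_N:=N^{-1/(k+2)},$$

and the error per point has order $r_N^2$. We ask how much any estimator can gain under the same loss, when $m$ and the points may depend on $N$.

At one point the answer is essentially known. The mean density is an average of integrals of the intensity over $n$-dimensional sets, and Chen and Gao [8] found the minimax rate for a single submanifold integral of a density or regression function. For one derivative their squared rate is $r_N^2$. Kernel estimators of the mean density are studied in [4, 7], also pointwise. We know of no earlier result on how the minimax risk depends on the number or the geometry of the points.

Asymptotic independence suggests that the multivariate problem consists of $m$ unrelated univariate ones. This fails when $m$ grows. A grain can pass near many of the points, and its intensity cannot be least favourable for all of them at once. For Boolean models with intensity in a $C^1$ ball, under assumptions (G1) and (G2) below on the grains, we prove the following results.

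- The least possible minimax risk per point, over sets of $m$ points in $[0,1]^d$, has order
$$r_N^2\,\min\{M(m),N^{d/(d+2)}\}^{-\frac{nk}{d(k+2)}},\qquad M(m):=\begin{cases}m,&k=1,\\ m/\log(em),&k=2,\\ m^{2d/(k(n+2))},&k\ge3\end{cases}\tag{1}$$
(Theorem 9). It is attained by a grid whose size depends on $N$ and $m$.
- For a grid filling the unit cube, the order $r_N^2$ is optimal exactly when $m=O(r_N^{-k})$. Theorem 10 gives the order for all $m$.
- For arbitrary weighted configurations, the order $r_N^2$ is optimal if and only if an explicit hitting functional stays away from zero (Theorem 11). Under a further isotropy and smoothness assumption, and for a fixed weight $\nu\ll\mathcal H^k$, this becomes a rectifiability condition (Theorem 14).

Several ideas come from elsewhere. The upper bounds use the estimator of [4] with a higher order kernel, and the $L^2$ smoothing familiar from spherical means and velocity averaging [10]. The lower bounds combine Assouad's method [13] with the energy method for projections [12]. The three cases in (1) parallel those of optimal matching [1], and for $k=2$ we borrow from Ambrosio, Stra and Trevisan [2] the use of a Lipschitz truncation controlled by fourth moments. The rectifiability criterion rests on the nonlinear Besicovitch–Federer theorem of [11].

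Section 2 fixes the model. Section 3 proves bounds for general configurations, and Section 4 derives the results above.

## 2. Preliminaries

### 2.1. Boolean models

We write $B_r(x)$ for a closed ball, $A_{\oplus r}$ for the closed $r$-neighbourhood of $A$, $|A|$ for its Lebesgue measure, and $b_k$ for the volume of the unit ball of $\mathbb R^k$.

Let $(\mathbf K,Q)$ be a probability space of marks and let $s\mapsto Z(s)$ be a random nonempty compact set. Put $\sigma_s:=\mathcal H^n|_{Z(s)}$ and $\Lambda:=\mathrm dy\otimes Q$. Throughout the paper we assume that, for some $C_0$:

**(G1)** each $Z(s)\subset B_{C_0}(0)$ is countably $\mathcal H^n$-rectifiable, and $C_0^{-1}r^n\le\sigma_s(B_r(z))\le C_0r^n$ for $z\in Z(s)$ and $0<r\le1$;

**(G2)** $\int_{\mathbf K}|\widehat\sigma_s(\xi)|^2Q(\mathrm ds)\le C_0|\xi|^{-n}$ for all $\xi\ne0$.

Only in Theorem 14 do we also assume:

**(G3)** the law of $Z(s)$ under $Q$ is rotation invariant, and each $Z(s)$ lies in a countable union of $n$-dimensional $C^3$ submanifolds.

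Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,n,C_0$ and on two kernels fixed below. By (G1) and a covering argument, $\sigma_s(\mathbb R^d)\asymp1$, all balls satisfy $\sigma_s(B_r(x))\le Cr^n$, and

$$|Z(s)_{\oplus r}|\asymp r^k\qquad(0<r\le C).\tag{2}$$

**Remark 1.** Condition (G2) is the decay known in scattering theory as Porod's law. It holds in the following cases, where radii range in a compact subset of $(0,\infty)$.

(i) Spheres, for which $|\widehat\sigma_s(\xi)|\le C|\xi|^{-(d-1)/2}$.

(ii) Isotropically oriented $n$-dimensional discs, in particular segments. If $\pi_s$ is the projection on the direction of the disc, then $|\widehat\sigma_s(\xi)|^2\le C(1+|\pi_s\xi|)^{-n-1}$ and $Q(|\pi_s\xi|\le t)\le C(t/|\xi|)^n$. Now sum over dyadic $t\ge 1$.

(iii) Any shape $Z_0$ satisfying (G1), uniformly rotated and dilated by an independent uniform factor in $[1,2]$. The integral in (G2) is then at most $C|\xi|^{-d}\int_{|\eta|\le2|\xi|}|\widehat\sigma_0(\eta)|^2\mathrm d\eta$. The last integral is at most $C|\xi|^k$, by Plancherel's theorem for $\sigma_0$ mollified at scale $c/|\xi|$.

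Let $\mathcal F$ be the class of measurable $f:\mathbb R^d\times\mathbf K\to[0,2]$ such that $f(\cdot,s)\in C^1$ and $|\nabla f|\le1$. Gradients and convolutions always act on the spatial variable. Under $\mathbb P_f$, let $\Psi$ be a Poisson process with intensity measure $f\Lambda$, and let

$$\Theta_n=\bigcup_{(y,s)\in\Psi}\big(y+Z(s)\big).$$

Since $f$ may depend on $s$, isotropy of $Q$ does not force isotropy of $\Theta_n$. Define the adjoint operators

$$\mathcal Rg(x):=\iint g(x-z,s)\,\sigma_s(\mathrm dz)Q(\mathrm ds),\qquad \mathcal R^*w(y,s):=\int w(y+z)\,\sigma_s(\mathrm dz).$$

By Fubini's theorem, distinct grains almost surely overlap in $\mathcal H^n$-null sets. Hence the mean density is $\lambda_f=\mathcal Rf$, as in [5, Eq. (2)]. It is of class $C^1$, with $|\nabla\lambda_f|\le C$.

We use (G2) in two forms. For $g\in L^2(\Lambda)$, the Cauchy–Schwarz inequality gives

$$|\widehat{\mathcal Rg}(\xi)|^2\le C|\xi|^{-n}\int|\widehat g(\xi,s)|^2Q(\mathrm ds).\tag{3}$$

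For bounded $w\ge0$ with compact support, the Fourier formula for the Riesz energy gives

$$\int(\mathcal R^*w)^2\mathrm d\Lambda\le C\int|\widehat w(\xi)|^2|\xi|^{-n}\mathrm d\xi\le C\iint\frac{w(x)w(x')}{|x-x'|^k}\,\mathrm dx\,\mathrm dx'.\tag{4}$$

### 2.2. Minimax risk

A *design* is a Borel probability measure $\nu$ on $W:=[0,1]^d$. Its minimax risk is

$$R_N(\nu):=\inf_{\widehat\lambda}\sup_{f\in\mathcal F}\mathbb E_f\int(\widehat\lambda-\lambda_f)^2\,\mathrm d\nu,$$

where $\widehat\lambda$ is based on i.i.d. copies $\Theta_n^{(1)},\dots,\Theta_n^{(N)}$. For $X=\{x_1,\dots,x_m\}\subset W$, we write $R_N(X)$ when $\nu$ is uniform on $X$. Our lower bounds hold even if $Q$ is known and the marked point processes are observed.

**Remark 2.** The "Minkowski content"-based estimator with bandwidth $r$ is

$$\widehat\lambda^{\mu,N}(x)=\frac1{Nb_kr^k}\sum_{i=1}^N\mathbf 1\{\Theta_n^{(i)}\cap B_r(x)\ne\emptyset\}.$$

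Each indicator has mean $1-e^{-v}$, where $v=\int_{\mathbf K}\int_{x-Z(s)_{\oplus r}}f\,\mathrm dy\,Q(\mathrm ds)$. For spheres and discs, $v=b_kr^k(\lambda_f(x)+O(r))$ uniformly on $\mathcal F$. Thus $r=r_N$ gives risk $O(r_N^2)$ for every design. For spheres and $f\equiv1$, the bias is $-\lambda_f^2r+O(r^2)$ and the variance has order $1/(Nr)$ at every point. In that case no design and no vanishing bandwidth gives this estimator a smaller order.

We use the following form of Assouad's lemma. Here $\theta$ is a finite vector of independent uniform signs, $\mathbb E$ is expectation over $\theta$, and $\theta^i$ is $\theta$ with its $i$-th sign reversed.

**Lemma 3.** *Let $f_\theta\in\mathcal F$ satisfy $f_\theta\ge1/2$ and $N\|f_\theta-f_{\theta^i}\|^2_{L^2(\Lambda)}\le1$ for all $\theta,i$. Then, for every estimator, every $x$ and every $i$,*

$$\mathbb E\,\mathbb E_{f_\theta}\big(\widehat\lambda(x)-\lambda_{f_\theta}(x)\big)^2\ge c\,\big(\mathbb E[\theta_i\lambda_{f_\theta}(x)]\big)^2.$$

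*Proof.* The Kullback–Leibler divergence between the Poisson samples under $f_\theta$ and $f_{\theta^i}$ is at most $N\int(f_\theta-f_{\theta^i})^2/f_{\theta^i}\,\mathrm d\Lambda\le2$. So the minimum of the two laws has mass at least $e^{-2}/2$ [13, Lemma 2.6]. The sum of the two risks at $x$ is therefore at least $c(\lambda_{f_\theta}(x)-\lambda_{f_{\theta^i}}(x))^2$. Average over $\theta$ and apply Jensen's inequality. □

### 2.3. Unrectifiable sets

A set is *purely $k$-unrectifiable* if it meets every $k$-dimensional $C^1$ submanifold in an $\mathcal H^k$-null set. We need the following special case of [11, Theorem 1.2].

**Theorem 4** ([11]). *Let $U\subset\mathbb R^l$ be open, $l\ge k$, and let $(\rho,x)\mapsto P_\rho(x)$ be a $C^2$ map from $U\times\mathbb R^d$ to $\mathbb R^k$. Assume that its first two derivatives in $\rho$ are bounded for $x$ in compact sets. Put $T_{x,y}(\rho):=(P_\rho(x)-P_\rho(y))/|x-y|$. Assume that $D^2T_{x,y}$ is uniformly bounded and that, for some $a>0$,*

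$$|T_{x,y}(\rho)|\le a\quad\Longrightarrow\quad\det\big(DT_{x,y}(\rho)DT_{x,y}(\rho)^t\big)\ge a^2.$$

*If $E$ is compact and purely $k$-unrectifiable, with $\mathcal H^k(E)<\infty$, then $\mathcal H^k(P_\rho(E))=0$ for almost every $\rho$.*

## 3. General results for arbitrary designs

Let $\mathcal D_u$ be the partition of $\mathbb R^d$ into the cubes $u(j+[0,1)^d)$, $j\in\mathbb Z^d$. For $q\in\mathcal D_u$ put

$$T_q:=\{(y,s):\operatorname{dist}(q,y+Z(s))\le u\}.$$

By (2), $\Lambda(T_q)\asymp u^k$ for $u\le1$. The geometry of a design enters through

$$\tau_\nu(u):=u^{-k}\int\sup_{z\in y+Z(s)}\nu(B_u(z))\,\Lambda(\mathrm d(y,s)).$$

Here each grain is counted only for the heaviest ball centred on it.

**Lemma 5.** *Let $\nu$ be a design, $0<u\le1$ and $v\ge u$. Then*

*(a) $cu^n\le\tau_\nu(u)\le C$;*

*(b) $(u/v)^k\tau_\nu(u)\le\tau_\nu(v)\le C(v/u)^n\tau_\nu(u)$;*

*(c) $\tau_\nu(u)\asymp u^{-k}\int\max_{q\in\mathcal D_u}\nu(q)\mathbf 1_{T_q}\,\mathrm d\Lambda$.*

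*Proof.* For fixed $z\in Z(s)$, the supremum lies between $\nu(B_u(y+z))$ and $\nu(y+Z(s)_{\oplus u})$. Integration in $y$ and (2) give (a).

The first inequality in (b) is monotonicity in the radius. For the second, cover $B_v(0)$ by $C(v/u)^d$ balls of radius $u$ and use the translation invariance of $\mathrm dy$.

A ball $B_u(z)$ with $z\in y+Z(s)$ is covered by boundedly many cubes $q$ with $(y,s)\in T_q$. Conversely, each such cube lies in a ball of radius $(1+\sqrt d)u$ centred on $y+Z(s)$. With (b), this gives (c). □

### 3.1. Upper bounds

Fix a smooth $K$ supported in $B_1(0)$, with integral one and vanishing moments of orders $1,\dots,d$. For any kernel we write $K_h:=h^{-d}K(\cdot/h)$. Consider

$$\widehat\lambda_h(x):=\frac1N\sum_{i=1}^N\int_{\Theta_n^{(i)}}K_h(x-z)\,\mathcal H^n(\mathrm dz).$$

**Theorem 6.** *Let $\nu$ be a design and $0<h\le1$.*

*(i) The maximal risk of $\widehat\lambda_h$ over $\mathcal F$ is at most*

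$$\frac C{Nh^k}+C\Big(\int_0^h\tau_\nu(u)^{1/2}\,\mathrm du\Big)^2.$$

*(ii) If $\nu$ is supported in a cube of side $\ell\le1$ and $0<t\le h\le\ell$, it is also at most*

$$\frac C{Nh^k}+Ct^2+C\ell^k\int_t^hp(u)u^{1-k}\,\mathrm du,\qquad p(u):=\max_{q\in\mathcal D_u}\nu(q).$$

*Proof.* The function $\mathcal R^*[K_h(x-\cdot)]$ is bounded by $Ch^{-k}$ and vanishes outside a set of $\Lambda$-measure $Ch^k$. The variance formula for Poisson sums gives $\operatorname{Var}\widehat\lambda_h(x)\le C/(Nh^k)$.

The mean of $\widehat\lambda_h$ is $K_h*\lambda_f$. Put $V(x):=xK(x)$, so that $\partial_uK_u=-\operatorname{div}V_u$. For vector valued $g$ let $S_ug:=V_u*\mathcal Rg$, with a scalar product inside the convolution. Then

$$\lambda_f-K_h*\lambda_f=\int_0^hG_u\,\mathrm du,\qquad G_u:=S_u\nabla f,\qquad|G_u|\le C.\tag{5}$$

For $g\in L^2(\Lambda;\mathbb R^d)$ put $\Sigma_g(u):=u^k\sum_{q\in\mathcal D_u}\sup_q|S_ug|^2$. The Sobolev inequality on a cube of side $u$ reads

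$$\sup_q|G|^2\le Cu^{-d}\sum_{|\alpha|\le d}u^{2|\alpha|}\|\partial^\alpha G\|^2_{L^2(q)}.$$

Summing over $q$ and using Plancherel's theorem and (3), we get

$$\Sigma_g(u)\le C\iint\omega(u\xi)|\widehat g(\xi,s)|^2\,\mathrm d\xi\,Q(\mathrm ds),\qquad\omega(\eta):=(1+|\eta|)^{2d}|\widehat V(\eta)|^2|\eta|^{-n}.$$

The Schwartz function $\widehat V$ is $O(|\eta|^d)$ at the origin, so $\omega(\eta)\le C\min\{|\eta|,|\eta|^{-1}\}$. Hence

$$\sup_{u>0}\Sigma_g(u)+\int_0^\infty\Sigma_g(u)\frac{\mathrm du}u\le C\|g\|^2_{L^2(\Lambda)}.\tag{6}$$

(i) The values of $G_u$ on $q\in\mathcal D_u$ depend only on the restriction of $\nabla f$ to $T_q$. For $a>0$, apply (6) to the restriction of $\nabla f$ to $\bigcup_{\nu(q)>a}T_q$. This gives

$$\sum_{q:\,\nu(q)>a}\sup_q|G_u|^2\le Cu^{-k}\Lambda\Big(\bigcup_{q:\,\nu(q)>a}T_q\Big).$$

Integration in $a$ and Lemma 5(c) yield $\|G_u\|_{L^2(\nu)}^2\le C\tau_\nu(u)$. Now use Minkowski's inequality in (5).

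(ii) Let $g$ be the restriction of $\nabla f$ to the grains within distance $\ell$ of the supporting cube. Then $\|g\|^2_{L^2(\Lambda)}\le C\ell^k$, and $G_u=S_ug$ on that cube for $u\le\ell$. Thus $\|G_u\|^2_{L^2(\nu)}\le p(u)u^{-k}\Sigma_g(u)$. By the Cauchy–Schwarz inequality and (6),

$$\Big(\int_t^h\|G_u\|_{L^2(\nu)}\mathrm du\Big)^2\le C\ell^k\int_t^hp(u)u^{1-k}\,\mathrm du.$$

The integral over $(0,t)$ in (5) is bounded by $Ct$. □

### 3.2. Lower bounds

Fix a smooth even probability density $\varphi$, supported in $B_1(0)$ and positive on $B_{1/2}(0)$. For a finite nonempty family $\mathcal A\subset\mathcal D_u$, let $\nu(\mathcal A)$ be the mass of its union, and put

$$P(\mathcal A):=\max_{q\in\mathcal A}\sum_{q'\in\mathcal A}\Big(1+\frac{\operatorname{dist}(q,q')}u\Big)^{-k}\ge1.$$

**Theorem 7.** *Let $\nu$ be a design. Then*

*(i) $R_N(\nu)\ge c\,r_N^2\,\tau_\nu(r_N)^2$;*

*(ii) for $0<u\le1$ and every finite nonempty $\mathcal A\subset\mathcal D_u$,*

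$$R_N(\nu)\ge c\,\nu(\mathcal A)\min\Big\{\frac{u^2}{P(\mathcal A)},\frac1{Nu^k}\Big\}.$$

*Proof.* Order $\mathcal A$ by nonincreasing mass and fix an integer $J\ge1$. Let $E_q$ consist of the points of $T_q$ that lie in fewer than $J$ of the earlier sets $T_{q'}$. For each initial segment $\mathcal A'$ of $\mathcal A$,

$$\sum_{q\in\mathcal A'}\mathbf 1_{E_q}=\min\Big\{J,\sum_{q\in\mathcal A'}\mathbf 1_{T_q}\Big\}.\tag{7}$$

Put $a^2:=\min\{1/J,1/(Nu^{k+2})\}$ and $\kappa:=2(2+\sqrt d)$, and define

$$g_\theta:=\sin\Big(a\sum_{q\in\mathcal A}\theta_q\mathbf 1_{E_q}\Big),\qquad f_\theta:=1+c_0u\,\varphi_{\kappa u}*g_\theta.$$

For a small constant $c_0$ we have $f_\theta\in\mathcal F$, $f_\theta\ge1/2$ and

$$N\|f_\theta-f_{\theta^q}\|_{L^2(\Lambda)}^2\le4Nc_0^2u^2a^2\Lambda(T_q)\le1.$$

Outside $E_q$ we have $\mathbb E[\theta_qg_\theta]=0$. At a point of $E_q$ that lies in exactly $j\le J$ of the sets $E_{q'}$,

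$$\mathbb E[\theta_qg_\theta]=\sin a\,(\cos a)^{j-1}\ge\tfrac a2e^{-Ja^2}\ge\tfrac a{2e}.$$

For $x\in q$, (G1) gives $\mathcal R^*[\varphi_{\kappa u}(x-\cdot)]\ge cu^{-k}$ on $T_q$. Therefore $\mathbb E[\theta_q\lambda_{f_\theta}(x)]\ge cau^{1-k}\Lambda(E_q)$, and Lemma 3 yields

$$R_N(\nu)\ge c\min\Big\{\frac{u^2}J,\frac1{Nu^k}\Big\}\sum_{q\in\mathcal A}\nu(q)\big(u^{-k}\Lambda(E_q)\big)^2.\tag{8}$$

(i) Take $J=1$, $u=r_N$, and all cubes of positive mass. Then $\sum_q\nu(q)\mathbf 1_{E_q}=\max_q\nu(q)\mathbf 1_{T_q}$. Apply Jensen's inequality and Lemma 5(c) to (8).

(ii) For an initial segment $\mathcal A'$ put $H:=\sum_{q\in\mathcal A'}\mathbf 1_{T_q}$. By (G1), $\mathbf 1_{T_q}\le Cu^{-n}\mathcal R^*\mathbf 1_{q_{\oplus2u}}$. Hence (4) and (2) give

$$\int H^2\mathrm d\Lambda\le Cu^kP(\mathcal A)\,\#\mathcal A',\qquad\int H\,\mathrm d\Lambda\ge cu^k\,\#\mathcal A'.$$

Take $J=\lceil C_1P(\mathcal A)\rceil$ with $C_1$ a large constant. Since $\min\{J,H\}\ge H-H^2/J$, (7) shows that $\sum_{q\in\mathcal A'}\Lambda(E_q)\ge cu^k\#\mathcal A'$ for every initial segment. Summation by parts gives

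$$\sum_{q\in\mathcal A}\nu(q)u^{-k}\Lambda(E_q)\ge c\,\nu(\mathcal A).$$

By the Cauchy–Schwarz inequality, the sum in (8) is at least $c\,\nu(\mathcal A)$. □

In codimension two we also need perturbations that act on many scales at once.

**Theorem 8.** *Let $k=2$, let $X\subset W$ have $m$ points, and let $Y=\{x_1,\dots,x_{m'}\}\subset X$. Let $0<t<h\le1$ with $L:=\log(h/t)\ge1$. Put $d_{ij}:=t$ if $|x_i-x_j|\le8h$, and $d_{ij}:=|x_i-x_j|$ otherwise. Then, with $P^*:=\max_{i\le m'}\sum_{j\le m'}d_{ij}^{-2}$,*

$$R_N(X)\ge c\,\frac{m'}m\,L\,\min\Big\{\frac1{P^*},\frac1{Nh^2}\Big\}.$$

*Proof.* Write $|Dg|^2:=|\nabla g|^2+h^{-2}g^2$, and consider the Hilbert norm $\|g\|_h^2:=\int|Dg|^2\mathrm d\Lambda$.

*Step 1: logarithmic bumps.* Define

$$\delta_j(y,s):=\max\{t,\operatorname{dist}(x_j,y+Z(s))\},\qquad\phi_j:=\log_+(h/\delta_j),$$

$$w_j(x):=(t+|x-x_j|)^{-d}\,\mathbf 1\{|x-x_j|\le2h\}.$$

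Apply (G1) to the ball of radius $\delta_j$ around a point of the grain nearest to $x_j$. This gives

$$|D\phi_j|^2\le2\delta_j^{-2}\mathbf 1\{\delta_j\le h\}\le C\mathcal R^*w_j.$$

As $\|w_j\|_1\le CL$, we get $\|\phi_j\|_h^2\le CL$. Moreover,

$$\iint\frac{w_i(x)w_j(x')}{|x-x'|^2}\,\mathrm dx\,\mathrm dx'\le CL^2d_{ij}^{-2}.$$

For $|x_i-x_j|>8h$ this follows from the distance between the supports. Otherwise split the inner integral at $|x-x'|=t$, and use $w_j\le t^{-d}$ and $d\ge3$.

Let $F_\theta:=a\sum_j\theta_j\phi_j$, with $a>0$ to be chosen. The fourth moment bound for random signs and (4) give

$$\mathbb E\int|DF_\theta|^4\mathrm d\Lambda\le3a^4\int\Big(\sum_j|D\phi_j|^2\Big)^2\mathrm d\Lambda\le Ca^4L^2P^*m'.\tag{9}$$

*Step 2: truncation.* Equip $H^1(\mathbb R^d)$ with the norm $(\int|Dg|^2\mathrm dy)^{1/2}$. Let $\Pi$ be the metric projection on the closed convex set $\{|g|\le1/2,\ |\nabla g|\le1\}$. We claim that, for Lipschitz $F$ with compact support,

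$$\int|D(F-\Pi F)|^2\mathrm dy\le C\int|DF|^4\mathrm dy.\tag{10}$$

Let $\Omega$ be the set where $|F|\le h/2$ and the Hardy–Littlewood maximal function of $|\nabla F|$ is at most a small dimensional constant. Then $F$ is 1-Lipschitz on $\Omega$ (see [9, §6.6.3]). The maximal theorem and Chebyshev's inequality give $|\Omega^c|\le C\int|DF|^4$.

Extend $F|_\Omega$ to a 1-Lipschitz function $\widetilde F$ bounded by $h/2$. It belongs to the convex set, and $D(F-\widetilde F)=0$ almost everywhere on $\Omega$. Hence

$$\int|D(F-\widetilde F)|^2\le\int_{\Omega^c}(2|DF|^2+4)\le\int|DF|^4+5|\Omega^c|,$$

which proves (10).

Put $g_\theta(\cdot,s):=\Pi F_\theta(\cdot,s)$ and $f_\theta:=1+\varphi_t*g_\theta$. The map $\Pi$ is nonexpansive, so $f_\theta$ is measurable. It belongs to $\mathcal F$, is at least $1/2$, and satisfies

$$\|f_\theta-f_{\theta^j}\|^2_{L^2(\Lambda)}\le h^2\|F_\theta-F_{\theta^j}\|_h^2\le Ca^2h^2L.\tag{11}$$

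*Step 3: separation.* Put $A_j(g):=(\varphi_t*\mathcal Rg)(x_j)$. Then $\lambda_{f_\theta}(x_j)-A_j(g_\theta)$ does not depend on $\theta$. By (3) and $n=d-2$, the norm of $A_j$ dual to $\|\cdot\|_h$ satisfies

$$\|A_j\|_*^2\le C\int\frac{|\widehat\varphi(t\xi)|^2\,\mathrm d\xi}{|\xi|^{d-2}(h^{-2}+|\xi|^2)}\le CL.$$

Consequently $\mathbb E\|\sum_j\theta_jA_j\|_*^2\le CLm'$. Also $A_j(\phi_j)\ge cL$, because $\phi_j=L$ on the grains within distance $t$ of $x_j$. By (9), (10) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\sum_j\mathbb E[\theta_j\lambda_{f_\theta}(x_j)]&\ge a\sum_jA_j(\phi_j)-(CLm')^{1/2}\big(\mathbb E\|F_\theta-g_\theta\|_h^2\big)^{1/2}\\&\ge aLm'\big(c-Ca\sqrt{LP^*}\big).\end{aligned}$$

Choose $a^2:=c_1L^{-1}\min\{1/P^*,1/(Nh^2)\}$ with $c_1$ small. Then the last expression is at least $caLm'$, and Lemma 3 applies by (11). Summing its conclusion over $j$ and using Jensen's inequality, we get $R_N(X)\ge c(m'/m)a^2L^2$. □

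## 4. Applications to multivariate estimation

### 4.1. Exact orders for $m$ points

We begin with a counting estimate. Suppose that a finite set $Y$ has at most $\beta$ points in each cube of $\mathcal D_h$ and at most $\beta M$ points in all, where $M\ge1$. Then, for every $x$,

$$\sum_{x'\in Y}(h+|x-x'|)^{-k}\le C\beta M^{n/d}h^{-k}.\tag{12}$$

To see this, sum cube by cube up to distance $hM^{1/d}$, and bound each remaining term by $h^{-k}M^{-k/d}$.

Call a set of $m$ points *$\ell$-spread* if it lies in a cube of side $\ell$ contained in $W$ and its mutual distances are at least $\ell m^{-1/d}/2$. Subsets of regular grids provide such sets for all $m$ and all $\ell\le1$. They satisfy $p(u)\le C(1/m+(u/\ell)^d)$. Theorem 6(ii) with $t=\ell m^{-1/k}$ therefore gives, for $\ell m^{-1/k}\le h\le\ell$,

$$R_N(X)\le C\Big(\frac1{Nh^k}+\frac{h^{n+2}}{\ell^n}+\ell^2\Delta\Big),\qquad\Delta:=\begin{cases}h/(\ell m),&k=1,\\ m^{-1}\log(eh\sqrt m/\ell),&k=2,\\ m^{-2/k},&k\ge3.\end{cases}\tag{13}$$

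**Theorem 9.** *Assume (G1) and (G2), and let $M(m)$ be as in (1). For all $N,m\ge1$, as $X$ ranges over the subsets of $W$ with $m$ points,*

$$\sup_XR_N(X)\asymp r_N^2,\qquad\inf_XR_N(X)\asymp r_N^2\,\min\{M(m),N^{d/(d+2)}\}^{-\frac{nk}{d(k+2)}}.$$

*In particular, $R_N(X)\ge cN^{-(n+2)/(d+2)}$ for every finite nonempty $X\subset W$.*

*Proof.* Theorem 6(i) with $h=r_N$ and Lemma 5(a) give $R_N(X)\le Cr_N^2$. Theorem 7(ii) gives the reverse inequality when $X$ lies in one cube of $\mathcal D_{r_N}$.

For the infimum put

$$M:=\min\{M(m),N^{d/(d+2)}\}\in[1,m],\qquad h:=(M^{n/d}/N)^{1/(k+2)},$$

$$\varepsilon^2:=h^2M^{-n/d}=\frac1{Nh^k}.$$

Then $\varepsilon^2$ is the asserted order, and $\varepsilon\le h\le M^{-1/d}$.

*Upper bound.* Take an $\ell$-spread set with $\ell=hM^{1/d}$. In each of the three cases $\Delta\le M^{-(n+2)/d}$, so every term in (13) is at most $\varepsilon^2$.

*Lower bound.* Fix $X$, with uniform measure $\nu$. If $\mathcal A\subset\mathcal D_h$ has at most $CM$ members, then $P(\mathcal A)\le CM^{n/d}$ by (12). Theorem 7(ii) gives

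$$R_N(X)\ge c\,\nu(\mathcal A)\,\varepsilon^2.\tag{14}$$

If $M=N^{d/(d+2)}$, then $h^{-d}=M$, so $CM$ cubes cover $W$ and we are done. Assume then that $M=M(m)$, and put $\beta:=m/M$.

At most $M$ cubes of $\mathcal D_h$ contain $\beta$ or more points of $X$. Let $Y$ be the set of points of $X$ outside these cubes. By (14), it suffices to prove

$$R_N(X)\ge c\,\nu(Y)\,\varepsilon^2.\tag{15}$$

If $k=1$, then $\beta=1$ and $Y$ is empty.

If $k=2$, then $\beta=\log(em)$. Apply Theorem 8 with $t=\varepsilon/e$. We have $L=1+\frac n{2d}\log M\ge c\beta$ and $Nh^2=\varepsilon^{-2}$. By (12),

$$P^*\le C\beta t^{-2}+C\beta M^{n/d}h^{-2}\le C\beta\varepsilon^{-2}.$$

This proves (15).

If $k\ge3$, the definition of $M(m)$ gives $\beta M^{n/d}=(h/\varepsilon)^k$. Consider the scales $u=h,h/2,h/4,\dots$, ending with the first one that is at most $\varepsilon$. At these scales, call $q\in\mathcal D_u$ *full* if it contains at least $(u/\varepsilon)^{k-1}$ points of $Y$. Let $\mathcal A_u$ be the family of full cubes of side $u$ that lie in no larger full cube. At the last scale every cube meeting $Y$ is full, so the families $\mathcal A_u$ cover $Y$.

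A cube of side $v\in(u,h]$ in this hierarchy that contains a member of $\mathcal A_u$ is not full. It therefore contains at most $(v/u)^{k-1}$ members. Also, with $\beta':=\beta(\varepsilon/u)^{k-1}$, there are at most $\beta'$ members in each cube of $\mathcal D_h$, and at most $\beta'M$ in all. We use the first bound at distances up to $h$ and (12) beyond. For nonempty $\mathcal A_u$ this gives

$$P(\mathcal A_u)\le C\sum_{v=u,2u,\dots,h}\frac uv+C\beta'M^{n/d}\Big(\frac uh\Big)^k\le C\,\frac u\varepsilon.$$

Theorem 7(ii) now yields $R_N(X)\ge c\,\nu(\mathcal A_u)\,\varepsilon^2\min\{u/\varepsilon,(h/u)^k\}$. Summing over the scales, we obtain

$$\nu(Y)\le\sum_u\nu(\mathcal A_u)\le C\,\frac{R_N(X)}{\varepsilon^2}\sum_u\Big(\frac\varepsilon u+\frac{u^k}{h^k}\Big)\le C\,\frac{R_N(X)}{\varepsilon^2},$$

which is (15). □

For fibres in $\mathbb R^3$, for instance, the best order is $N^{-1/2}(\log(em)/m)^{1/6}+N^{-3/5}$. When the points fill the whole window, the gain starts at a larger value of $m$.

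**Theorem 10.** *Assume (G1) and (G2), and let $X$ be a $1$-spread set of $m$ points. If $m\le r_N^{-k}$, then $R_N(X)\asymp r_N^2$. If $m>r_N^{-k}$, then*

$$R_N(X)\asymp N^{-\frac{n+2}{d+2}}+\begin{cases}(Nm)^{-1/2},&k=1,\\ m^{-1}\log(em^2/N),&k=2,\\ m^{-2/k},&k\ge3.\end{cases}$$

*Proof.* By (12) at scale $m^{-1/d}$, we have $\sum_{j\ne i}|x_i-x_j|^{-k}\le Cm$. So the family $\mathcal A$ of cubes of $\mathcal D_u$ meeting $X$ satisfies $P(\mathcal A)\le C(1+mu^k)$. Theorem 7(ii) gives

$$R_N(X)\ge c\min\Big\{\frac{u^2}{1+mu^k},\frac1{Nu^k}\Big\}\qquad(0<u\le1).\tag{16}$$

With $u=r_N$, this and Theorem 9 settle the case $m\le r_N^{-k}$.

Let $m>r_N^{-k}$ and $h_0:=N^{-1/(d+2)}$. For the upper bound use (13) with $\ell=1$, taking $h=\min\{(m/N)^{1/2},h_0\}$ if $k\le2$ and $h=h_0$ if $k\ge3$. These choices are admissible because $h\ge r_N>m^{-1/k}$.

In the lower bound, the first term comes from Theorem 9. For the second, we again treat the three cases in turn.

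If $k=1$, use (16) with $u=(m/N)^{1/2}$ when $m\le N$. When $m>N$, the first term dominates.

If $k\ge3$, use (16) with $u=m^{-1/k}$.

If $k=2$, apply Theorem 8 with

$$Y=X,\qquad h=\min\{(m/N)^{1/2},m^{-1/d}\},\qquad t=m^{-1/2}/e.$$

Then $P^*\le Cm$, $Nh^2\le m$, and

$$L=1+\min\big\{\log(m/\sqrt N),(\tfrac12-\tfrac1d)\log m\big\}\ge c\log(em^2/N).\qquad\square$$

### 4.2. Designs for which the pointwise order is optimal

**Theorem 11.** *Assume (G1) and (G2). For every design $\nu$ and every $N$,*

$$c\,\tau_\nu(r_N)^2\le r_N^{-2}R_N(\nu)\le C\,\tau_\nu(r_N)^{1/(d+2)}.$$

*Hence, for any sequence of designs, $R_N(\nu_N)=o(r_N^2)$ if and only if $\tau_{\nu_N}(r_N)\to0$. Likewise, $R_N(\nu_N)$ has exact order $r_N^2$ if and only if $\liminf_N\tau_{\nu_N}(r_N)>0$.*

*Proof.* The lower bound is Theorem 7(i). Write $r=r_N$ and $\tau=\tau_\nu(r)$, and put $h:=c_2r\tau^{-1/(d+2)}$. Since $\tau\ge cr^n$, a small constant $c_2$ ensures $h\le1$. By Lemma 5,

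$$\tau_\nu(u)^{1/2}\le C\min\{1,\tau(r/u)^k\}^{1/2}\le C\big(\tau(r/u)^k\big)^{1/(k+1)}\qquad(u\le r),$$

while $\tau_\nu(u)\le C\tau(u/r)^n$ for $u\ge r$. Theorem 6(i) gives

$$R_N(\nu)\le Cr^2\big((r/h)^k+\tau^{2/(k+1)}+\tau(h/r)^{n+2}\big)\le Cr^2\big(\tau^{k/(d+2)}+\tau^{2/(k+1)}\big).$$

The assertion follows because $\tau\le C$. □

**Corollary 12.** *Assume (G1) and (G2). Let $X_N\subset W$ be finite nonempty sets whose mutual distances exceed $2r_N$, and let $\mathbb P_1$ be the law of the model with $f\equiv1$. Then $R_N(X_N)$ has exact order $r_N^2$ if and only if*

$$\liminf_{N\to\infty}\frac{\mathbb P_1\big(\bigcup_{x\in X_N}\{x\in(\Theta_n)_{\oplus r_N}\}\big)}{\sum_{x\in X_N}\mathbb P_1\big(x\in(\Theta_n)_{\oplus r_N}\big)}>0.$$

*Proof.* Put $v:=\int|(X_N)_{\oplus r_N}-Z(s)|\,Q(\mathrm ds)\le C$. The numerator is $1-e^{-v}\asymp v$, and the denominator has order $r_N^k\,\#X_N$. By separation, the uniform measure $\nu_N$ on $X_N$ satisfies $\tau_{\nu_N}(r_N)=v/(r_N^k\,\#X_N)$. □

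For fixed points, the limit theorems of [5] rest on this ratio tending to one [5, Eqs. (10) and (17)]. For growing separated sets, the same ratio decides whether the order obtained there is optimal.

We turn to a fixed design. The next lemma is of a known type (see Brothers [3]); we derive the version we need from Theorem 4.

**Lemma 13.** *Let $S$ be an $n$-dimensional $C^3$ submanifold. Let $E$ be compact and purely $k$-unrectifiable, with $\mathcal H^k(E)<\infty$. Then $|E-\rho S|=0$ for almost every $\rho\in SO(d)$.*

*Proof.* It suffices to show that $(\rho E+v)\cap S=\emptyset$ for almost every $(\rho,v)$. Write $x=(x',\pi x)\in\mathbb R^n\times\mathbb R^k$.

Split $S$ into countably many small pieces. After a rigid motion of a piece, and a dilation of both the piece and $E$, we may assume that

$$S\subset\{x:\pi x+\eta(x')=0\},\qquad\|\eta\|_{C^3(\mathbb R^n)}\le\delta,$$

where $\delta$ is a small dimensional constant. Splitting and translating $E$, we may also assume $E\subset B_1(0)$.

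Fix a smooth compactly supported $\chi$ equal to one on $B_1(0)$. For $v'\in\mathbb R^n$ put

$$P_\rho(x):=\pi\rho x+\chi(x)\,\eta\big((\rho x)'+v'\big).$$

We work in finitely many relatively compact charts of $SO(d)$. With $e=(x-y)/|x-y|$, the function $T_{x,y}$ differs from $\rho\mapsto\pi\rho e$ by at most $C\delta$ in $C^2$. The latter map is a submersion where $|\pi\rho e|\le1/2$, uniformly in $e$ by compactness.

For small $\delta$, Theorem 4 therefore gives $\mathcal H^k(P_\rho(E))=0$ for almost every $\rho$. If $\rho E+v$ meets $S$, then $-\pi v\in P_\rho(E)$. Fubini's theorem concludes the proof. □

**Theorem 14.** *Assume (G1)–(G3), and let $\nu$ be a design that vanishes on $\mathcal H^k$-null sets.*

*(a) If $\nu(\Gamma)>0$ for some $k$-dimensional $C^1$ submanifold $\Gamma$, then $\liminf_Nr_N^{-2}R_N(\nu)>0$.*

*(b) Otherwise $R_N(\nu)=o(r_N^2)$.*

*Proof.* By Theorem 11 it suffices to study $\tau_\nu(r)$ as $r\to0$.

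(a) The measure $\nu|_\Gamma$ has a density with respect to $\mathcal H^k|_\Gamma$. By differentiation and Egorov's theorem, there are $a,r_0>0$ and a compact $E\subset\Gamma$ with $\mathcal H^k(E)>0$ such that $\nu(B_r(x))\ge ar^k$ for $x\in E$ and $r\le r_0$. Thus

$$\tau_\nu(r)\ge a\int|E-Z(s)|\,Q(\mathrm ds)\qquad(r\le r_0).$$

For each $s$, choose a submanifold $S$ as in (G3) with $\sigma_s(S)>0$. At any given point of $E\times(Z(s)\cap S)$, the map $(x,z)\mapsto x-\rho z$ on $\Gamma\times S$ has nonzero Jacobian for almost every $\rho$. By Fubini's theorem and the area formula, $|E-\rho Z(s)|>0$ for almost every $\rho$. Rotation invariance shows that the integral above is positive.

(b) Put $\vartheta(x):=\limsup_{r\to0}r^{-k}\nu(B_r(x))$. If $\vartheta\ge a$ on a set $A$, then $\nu(A)\ge ca\,\mathcal H^k(A)$ [12, Theorem 6.9]. Consequently $\{\vartheta=\infty\}$ is $\mathcal H^k$-null, and hence $\nu$-null. For the same reason each set $\{\vartheta\ge a\}$, $a>0$, has finite $\mathcal H^k$-measure and is purely $k$-unrectifiable.

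Given $\delta>0$, inner regularity and Egorov's theorem provide disjoint compact sets $E,E'$ with $\nu(E\cup E')>1-\delta$ and the following properties:

- $E$ is purely $k$-unrectifiable, $\mathcal H^k(E)<\infty$, and for some $A_0$ we have $\nu(B_r(x))\le A_0r^k$ for all $x\in E$ and $r>0$;
- $r^{-k}\nu(B_r(x))\to0$ uniformly on $E'$.

The functional $\tau_\nu(r)$ is homogeneous and subadditive in $\nu$. Treating $E$, $E'$ and the remainder separately, and using Lemma 5(a) for the last, we get

$$\tau_\nu(r)\le2^kA_0\int|E_{\oplus r}-Z(s)|\,Q(\mathrm ds)+C\sup_{x\in E'}\frac{\nu(B_{2r}(x))}{r^k}+C\delta.$$

By compactness, the integral decreases to $\int|E-Z(s)|\,Q(\mathrm ds)$ as $r\to0$. This limit is zero by (G3) and Lemma 13. Hence $\limsup_{r\to0}\tau_\nu(r)\le C\delta$, and $\delta$ is arbitrary. □

**Remark 15.** Let the grains be unit circles or isotropically oriented unit segments in the plane. By Remark 2 and Theorem 14, the "Minkowski content"-based estimator attains the minimax order $N^{-2/3}$ when the error is integrated along any rectifiable curve of positive length in $W$. On the four-corner Cantor set, which also has positive and finite length, the minimax risk is $o(N^{-2/3})$.
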